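\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\hy}{\hat{y}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\hh}{\hat{h}}
\newcommand{\hz}{\hat{z}}

\begin{document}
\begin{frontmatter}
\title{Sharp Out-of-Sample Guarantees for the $\alpha$-Modification Without Direction Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\alpha$-modification multiplies a penalized estimate by the scalar that best fits the training data. Holter and Stallrich showed that it can lower cross-validation error when the estimate is exactly proportional to the true coefficient vector, an event that typically has probability zero. This paper removes that hypothesis for Gaussian predictors. For every convex penalty, with high probability, the out-of-sample error falls by at least $1-2\eta-o(1)$ times the fall in training error whenever an explicit noise ratio $\eta$ is below one. A damped modification helps throughout the range $\eta<1$. The bound holds in finite samples, for any dimension, coefficient vector and error distribution, and needs no restricted eigenvalue condition. For the Lasso, $\eta$ is computed from the residuals alone, the bound is asymptotically attained at every $\eta\in(0,1)$, and a version in expectation is given.
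\end{abstract}
\end{frontmatter}

\section{Introduction}

A penalty that is large enough to remove unimportant predictors also shrinks the important ones. The shrinkage inflates prediction error, which in turn steers cross validation (CV) toward models that are too large. Holter and Stallrich \cite{HS} addressed this problem by rescaling each fit before it is assessed.

Suppose the training data follow the linear model
\begin{equation}
y_{n\times1}=X_{n\times p}\beta^*+\epsilon ,
\end{equation}
and let $\hb$ minimize $(2n)^{-1}\|y-X\beta\|_2^2+P_\lambda(\beta)$. Write $\hy=X\hb$ and $r=y-\hy$. The $\alpha$-modified estimate is $\ha\hb$, and it lowers the mean squared training error by $\Delta$, where
\begin{equation}
\ha=\frac{\hy^Ty}{\|\hy\|_2^2}=1+\frac{r^T\hy}{\|\hy\|_2^2},
\qquad
\Delta=\frac{(r^T\hy)^2}{n\|\hy\|_2^2}.
\end{equation}
If $\hy=0$ we set $\ha=1$ and $\Delta=0$.

Two results of \cite{HS} justify the method. Their Theorem~1 gives $\ha\ge1$ for convex penalties minimized at zero, but does not say whether the estimate ought to be amplified. Their Theorem~3 says that the modification lowers the expected average prediction error (APE) of CV, provided that a signal-to-noise condition holds and
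\begin{equation}\label{eq:dir}
\hb/\|\hb\|_2=\beta^*/\|\beta^*\|_2 .
\end{equation}
Condition \eqref{eq:dir} reduces the problem to a regression on one fixed predictor. For the Lasso with Gaussian data and at least two active predictors it has probability zero: given $X$, on each sign pattern the nonzero estimates are a full-rank affine function of $\epsilon$. Without \eqref{eq:dir}, the same data choose both the direction and its multiplier, and the multiplier may only amplify overfitting.

This paper gives a guarantee that does not use \eqref{eq:dir}. We assume instead that the rows of $X$ are Gaussian, as they are in the simulations of \cite{HS}. The result covers every convex penalty. For the Lasso with unit-variance predictors, and with lower-order terms omitted, it states that with high probability
\[
\text{fall in out-of-sample error}\ \ge\ (1-2\eta)\,\Delta
\quad\text{whenever}\quad
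\eta=\frac{\hat\sigma}{\lambda}\sqrt{\frac{2\log p}{n}}<1,
\]
where $\hat\sigma=\|r\|_2/\sqrt n$. The coefficients need not be sparse, the predictors may be arbitrarily correlated, and the errors may be heavy-tailed or dependent. The factor $1-2\eta$ cannot be improved.

Section~2 reviews related work. Section~3 gives the result for general penalties, and Section~4 refines it for the Lasso and shows that it is sharp. Section~5 discusses its limits. All proofs are in Section~A.

\section{Background}

\subsection{Rescaling and Refitting}

Common remedies for the shrinkage of the Lasso include the Relaxed Lasso \cite{Mei}, least squares after selection \cite{BC}, and the refitting strategies of \cite{CHS}. Hagiwara \cite{Hag} proposed essentially the multiplier $\ha$ for the Lasso. Working with a fixed design of full column rank, he showed that it is at least one, derived an unbiased risk estimate, and computed the gain from an oracle multiplier.

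The closest recent guarantees are those of Liu \cite{Liu1,Liu2}, who bounds from below the gain of ridge-type corrections of the Lasso, both in expectation and on events where $\lambda$ dominates the correlations between the predictors and the errors. These results concern the in-sample loss $\|X(\beta-\beta^*)\|_2^2$. For that loss the Karush--Kuhn--Tucker (KKT) conditions reduce the comparison to a linear form in $\epsilon$. Validation error depends on the population covariance instead, and when $p>n$ the training Gram matrix can badly misrepresent it in a direction chosen from the data.

\subsection{Out-of-Sample Error Under Gaussian Predictors}

Gordon's comparison inequality \cite{Gor} and its convex version \cite{TOH} relate a penalized fit to a simpler auxiliary problem. They give the limiting distribution of the Lasso when $p/n$ is bounded \cite{MM}, as well as uniform bounds on out-of-sample error \cite{ZKSS}. Stein's formula gives error estimates \cite{Bel} and debiased estimators \cite{BZ} for convex penalties. The error estimates and bounds have relative remainders of order $n^{-1/2}$ or larger. The gain studied here can be of relative order $(\log p)/n$, so it cannot be found by subtracting two of them. We need remainders that are small compared with $\Delta$ itself.

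Our proofs use the auxiliary problem of \cite{Gor,TOH}, which we reach through the Kac--Rice formula. That formula was applied to empirical risk minimization in \cite{MBB,AMS}. For the Lasso we also redraw one predictor given the others, a device familiar from conditional randomization tests \cite{CFJL}.

\section{Methodology}

\subsection{When Is Amplification Justified?}

Throughout, the rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite, and $\epsilon$ is any random vector independent of $X$. The penalty $P_\lambda:\mathbb R^p\to[0,\infty)$ is nonrandom and convex, with $P_\lambda(0)=0$. We assume a minimizer exists and, if there are several, take the one of least Euclidean norm. Put $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$. For an independent validation observation whose error has mean zero and variance $\sigma^2$, the expected squared prediction error of $\beta$ is
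\[
\PE(\beta)=\sigma^2+\|\beta-\beta^*\|_\Sigma^2 .
\]

We allow partial modifications $\ha_\theta=1+\theta(\ha-1)$ with $\theta\in[0,1]$. Let $M=\hb^T\Sigma(\beta^*-\hb)$. When $r^T\hy>0$, expanding the square gives
\begin{equation}\label{eq:gain}
\PE(\hb)-\PE(\ha_\theta\hb)
=\theta\left\{2\,\frac{nM}{r^T\hy}-\theta\,\frac{n\|\hb\|_\Sigma^2}{\|\hy\|_2^2}\right\}\Delta .
\end{equation}
The multiplier that minimizes $\PE(\alpha\hb)$ is $\alpha_{\rm opt}=1+M/\|\hb\|_\Sigma^2$. Amplification is therefore justified exactly when $M>0$.

Fix $\delta\in(0,1)$, set
\[
s=\sqrt{2\log(4\sqrt n/\delta)},\qquad \zeta=\frac{1+3s}{\sqrt n},
\]
and assume $\zeta<1$. Note that $\zeta$ does not depend on $p$. Choose any norm $\|\cdot\|$ on $\mathbb R^p$ and a number $t$ such that, for independent $g_1,g_2\sim N(0,\Sigma)$,
\begin{equation}\label{eq:t}
\Pr\left\{(g_1^T\beta)^2+(g_2^T\beta)^2\le t^2\|\beta\|^2\text{ for all }\beta\right\}\ge1-e^{-s^2/2}.
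\end{equation}
The \emph{noise ratio} of the fit is
\begin{equation}\label{eq:eta}
\eta=\frac{t\,\|\hb\|\,\|r\|_2}{r^T\hy},
\end{equation}
with $\eta=\infty$ if $r^T\hy=0$. The KKT conditions give $r^T\hy\ge nP_\lambda(\hb)$. Hence, if $P_\lambda\ge\lambda\|\cdot\|$ and $\hb\ne0$, then $\eta\le t\hat\sigma/(\sqrt n\lambda)$, with equality when $P_\lambda=\lambda\|\cdot\|$.

Valid values of $t$ are easy to find. For the $\ell_1$ norm with $\Sigma_{jj}\le1$, a union bound gives $t=\sqrt{s^2+2\log p}$, which covers the Lasso and the Elastic Net. For the Group Lasso norm with $J$ groups of size $d$ and within-group covariances at most $I_d$, one may take $t=\sqrt d+\sqrt2+\sqrt{s^2+2\log J}$. Neither value requires further knowledge of $\Sigma$. For a general norm with dual $\|\cdot\|_*$, the Chevet--Gordon inequality \cite{Gor} and Gaussian concentration give $t=E\|g_1\|_*+(\sqrt2+s)\sup_{\|\beta\|\le1}\|\beta\|_\Sigma$.

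\subsection{The $\alpha$-Modification}

The following lemma controls both ratios in \eqref{eq:gain}.

\begin{lemma}\label{lem:main}
Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}
\item[(i)] $n(1+\zeta)\max(M,0)\ge r^T\hy-t\|\hb\|\,\|r\|_2$.
\item[(ii)] If $M>0$, then $\|\hy\|_2\ge(1-\zeta)\sqrt n\,\|\hb\|_\Sigma$.
\end{enumerate}
\end{lemma}

Part (ii) takes the place of a restricted eigenvalue condition. It says that if a convex penalized fit is over-shrunk, then the training design cannot materially understate its size, however large $p$ is. Our main result follows.

\begin{theorem}\label{thm:main}
With probability at least $1-4\delta$ the following holds. If $\eta<1$, then
\begin{equation}\label{eq:opt}
\alpha_{\rm opt}-1\ \ge\ \frac{(1-\zeta)^2}{1+\zeta}\,(1-\eta)(\ha-1)\ >\ 0,
\end{equation}
and, simultaneously for all $\theta\in[0,1]$,
\begin{equation}\label{eq:main}
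\PE(\hb)-\PE(\ha_\theta\hb)\ \ge\
\theta\left\{\frac{2(1-\eta)}{1+\zeta}-\frac{\theta}{(1-\zeta)^2}\right\}\Delta .
\end{equation}
\end{theorem}

Inequality \eqref{eq:opt} is a population version of Theorem~1 of \cite{HS}: the best multiplier for new data also exceeds one. With $\theta=1$, \eqref{eq:main} says that the $\alpha$-modification gains at least $\{1-2\eta-O(\zeta)\}\Delta$. Since the bound is simultaneous in $\theta$, we may also use the data-dependent value $\theta=(1-\eta)(1-\zeta)^2/(1+\zeta)$. This damped modification gains at least
\begin{equation}\label{eq:damped}
\left(\frac{1-\zeta}{1+\zeta}\right)^2(1-\eta)^2\,\Delta ,
\end{equation}
which is positive for every $\eta<1$.

\subsection{$\alpha$-Modified Cross Validation}

Suppose the errors are independent with mean zero and variance $\sigma^2$, and let $(X,y)$ be the training part of one CV split. Given $(X,y)$, the expected contributions of that split to the APE and to the $\alpha$-modified APE are $\PE(\hb)$ and $\PE(\ha\hb)$. Theorem~\ref{thm:main} thus makes the comparison of Theorem~3 of \cite{HS}, conditionally on the training data and without \eqref{eq:dir}. Replacing $\delta$ by $\delta/(K|\Lambda|)$ makes it simultaneous over $K$ folds and a finite grid $\Lambda$ of tuning parameters.

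The theorem also bears on the $R^2$ metric of \cite{HS}. For a validation pair $(x_0,y_0)$ and fixed $\hb\neq0$,
\[
\mathrm{Var}(y_0)\{1-\mathrm{Corr}(y_0,x_0^T\hb)^2\}=\PE(\alpha_{\rm opt}\hb).
\]
The population form of that metric therefore removes at least the amount \eqref{eq:damped} from the error charged to $\hb$.

\section{The $\alpha$-Modified Lasso}

In this section $P_\lambda(\beta)=\lambda\|\beta\|_1$ with $\lambda>0$, and $\Sigma_{jj}=1$ for all $j$. When $\hb\ne0$,
\begin{equation}\label{eq:lasso}
\eta=\frac{t\hat\sigma}{\sqrt n\,\lambda},
\qquad
\Delta=\frac{n\lambda^2\|\hb\|_1^2}{\|\hy\|_2^2}.
\end{equation}
If $\hb$ has $k$ nonzero entries of comparable size and the normalized Gram matrix of the selected predictors has bounded eigenvalues, then $\Delta$ is at least of order $k\lambda^2$. This is the order of the usual bound on the entire excess error of the Lasso for a $k$-sparse signal.

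The value of $t$ in Section~3 contains a $\log n$ term, which affects the leading constant when $p$ is polynomial in $n$. A different argument removes it.

\begin{theorem}\label{thm:lasso}
For the Lasso, Theorem~\ref{thm:main} remains true with $t=\sqrt{2\log(2p/\delta)}$ in \eqref{eq:eta}, if the denominator $1+\zeta$ in \eqref{eq:opt} and \eqref{eq:main} is replaced by $(1+t\sqrt{2/n})^2$.
\end{theorem}

Let $p\to\infty$ with $\log p=o(n)$. By Theorem~\ref{thm:lasso}, the $\alpha$-modification improves a nonzero Lasso fit once $\lambda$ exceeds $(2+o(1))\hat\sigma\sqrt{2\log p/n}$. The damped modification does so once $\lambda$ exceeds $(1+o(1))\hat\sigma\sqrt{2\log p/n}$. The next result shows that the whole bound is attained.

\begin{theorem}\label{thm:sharp}
Fix $\eta_0\in(0,1)$. Let $n,p\to\infty$ with $\log p=o(\sqrt n)$, and let $t\sim\sqrt{2\log p}$. There are models with Gaussian errors, and values of $\lambda$, for which the following holds on events of probability at least $1/3$ for large $n$: $\Delta>0$, $\eta=\eta_0+o(1)$, and uniformly in $\theta\in[0,1]$,
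\[
\PE(\hb)-\PE(\ha_\theta\hb)=\theta\{2(1-\eta_0)-\theta+o(1)\}\Delta .
\]
\end{theorem}

With $\delta=1/\log p$, the condition $t\sim\sqrt{2\log p}$ holds in Theorem~\ref{thm:lasso}. It also holds in Theorem~\ref{thm:main} if $\log n=o(\log p)$. Neither bound can therefore be improved to first order. In particular, the full modification can be harmful at any noise ratio in $(1/2,1)$.

The threshold $\eta=1$ is also sharp. Take $\beta^*=0$, $\Sigma=I_p$, Gaussian errors and $\lambda=\eta_0^{-1}\sigma\sqrt{2\log p/n}$ with $\eta_0>1$. With probability tending to one, $\hb\ne0$ and $\eta\le\eta_0+o(1)$, yet every multiplier above one increases the error.

Finally, we average over the training data, as Theorem~3 of \cite{HS} does. Only a signal-to-noise condition remains.

\begin{theorem}\label{thm:mean}
Let $\epsilon\sim N(0,\sigma^2I_n)$ and $\sigma_y^2=\sigma^2+\|\beta^*\|_\Sigma^2$. Fix $c>2$ and suppose
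\[
c\,\sigma_y\sqrt{\frac{2\log(pn^6)}{n}}\ \le\ \lambda\ \le\ \frac12\|\Sigma\beta^*\|_\infty .
\]
Then, for $n$ larger than a constant depending only on $c$, we have $E\Delta\ge\lambda^2/2$ and
\[
E\,\PE(\hb)-E\,\PE(\ha\hb)\ \ge\ \{1-2/c-o(1)\}\,E\Delta\ >\ 0,
\]
where the $o(1)$ term depends only on $n$ and $c$. Thus, in $K$-fold CV with training sets of size $n$, the $\alpha$-modified APE has smaller expectation than the APE.
\end{theorem}

\section{Discussion}

The $\alpha$-modification does not need the direction of $\beta^*$ to be recovered, even approximately. It is enough that the fit be penalized heavily relative to its own residuals. The noise ratio measures this, and it gives a sharp worst-case bound on the share of the training gain that carries over to new data.

Some limits should be noted. Theorem~3 of \cite{HS} allows a fixed design, whereas we require Gaussian predictors, with any standardization done at the population level. Our theorem therefore exchanges one hypothesis for another and does not contain theirs as a special case. The constants in $\zeta$ have not been optimized and are conservative for small $n$. Convexity is essential to the proofs, so SCAD and MCP are not covered. Finally, we have compared validation errors at each $\lambda$, and have not shown that the $\lambda$ selected by $\alpha$-modified CV recovers the support.

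\section*{A. Detailed Proofs}

Write $\bar\Phi$ for the standard normal upper tail, so that $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. We use the standard facts that $\sqrt{k-1}\le E\chi_k\le\sqrt k$ and that each tail of $\chi_k-E\chi_k$ beyond $x$ has probability at most $e^{-x^2/2}$. For $a\ne0$, $\Pi_a$ denotes the orthogonal projection onto $a^\perp$.

Two auxiliary lemmas share the following setting. Let $G$ be an $m\times p$ standard Gaussian matrix with $m\ge2$. Let $\psi:\mathbb R^p\to\mathbb R$ be nonrandom, $C^2$ and strongly convex, with $\nabla\psi(0)\ne0$. Let $\hh$ minimize $\frac12\|Gh\|_2^2+\psi(h)$. If $G\hh=0$, then $\hh$ is the minimizer of $\psi$, which is a fixed nonzero vector. Hence $G\hh\ne0$ almost surely. Define
\[
\hz=\frac{G^TG\hh}{\|G\hh\|_2}-\sqrt m\,\frac{\hh}{\|\hh\|_2},
\qquad
F_z(h)=\tfrac12\big(\sqrt m\|h\|_2+z^Th\big)_+^2+\psi(h).
\]
The function $F_z$ is the auxiliary objective of \cite{Gor,TOH}, with $\sqrt m$ in place of a $\chi_m$ variable.

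\begin{lemma}\label{lem:KR}
\begin{enumerate}
\item[(a)] $\hh$ is the unique minimizer of $F_{\hz}$, and $\sqrt m\|\hh\|_2+\hz^T\hh=\|G\hh\|_2$.
\item[(b)] For fixed $b\in\mathbb R^p$ and $x>0$, $\Pr(\|\Pi_{G\hh}Gb\|_2<x\|\Pi_{\hh}b\|_2)\le\Pr(\chi_{m-1}<x)$.
\item[(c)] For every Borel set $A$, $\Pr(\hz\in A)\le4\sqrt m\,\Pr\{N(0,I_p)\in A\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:KR}]
Let $q=q(h)=-\nabla\psi(h)$, $H=\nabla^2\psi(h)$ and $U=\{h:q^Th>0\}$. On the open set $U$ define
\[
\rho=(q^Th)^{1/2},\qquad \tau=\|h\|_2,\qquad \gamma=\sqrt m\,\rho/\tau,\qquad z(h)=q/\rho-\sqrt m\,h/\tau .
\]
With $S=G^TG$, stationarity reads $S\hh=q(\hh)$. Thus $\hh\in U$, $\rho(\hh)=\|G\hh\|_2$ and $\hz=z(\hh)$ almost surely.

\emph{Part (a).} For $h\in U$ and $z=z(h)$ we have $\sqrt m\tau+z^Th=\rho$, so $\nabla F_z(h)=\rho(\sqrt m\,h/\tau+z)-q=0$. As $F_z$ is strongly convex, $h$ is its unique minimizer. This proves (a), and also shows that $z(\cdot)$ is injective on $U$.

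\emph{A Kac--Rice formula.} Fix $h\ne0$, and let $e=h/\tau$ and $a=Ge$. Then $Sh=\tau(\|a\|_2^2e+\Pi_hG^Ta)$, where $\|a\|_2^2\sim\chi^2_m$ and $G\Pi_h$ is independent of $a$. Multiplying the densities of the two components, the density of $Sh$ at any point $q$ with $\rho^2=q^Th>0$ is
\[
f_h(q)=\frac{\rho^{m-p-1}\,\tau^{1-m}\exp\{-\|q\|_2^2/(2\rho^2)\}}{2^{m/2}\,\Gamma(m/2)\,(2\pi)^{(p-1)/2}} .
\]
Also $S=G^Taa^TG/\|a\|_2^2+\Pi_hG^T\Pi_aG\Pi_h$. Given $Sh=q$, the matrix $S$ is therefore distributed as
\[
S_h=qq^T/\rho^2+\Pi_hW^TW\Pi_h ,
\]
with $W$ an $(m-1)\times p$ standard Gaussian matrix.

For each $S$, the map $T_S(h)=Sh+\nabla\psi(h)$ is a $C^1$ diffeomorphism of $\mathbb R^p$ with Jacobian determinant $\det(S+H)$. Let $k_\ell$ be the uniform density on the ball of radius $1/\ell$ about zero. Let $\varphi(h,S)$ be bounded, continuous, and zero for $h$ outside a compact subset of $U$. Changing variables gives
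\[
E\int\varphi(T_S^{-1}(u),S)\,k_\ell(u)\,du
=\int_UE\big[\varphi(h,S)\det(S+H)\,k_\ell(Sh-q(h))\big]\,dh .
\]
Condition on $Sh$ in the right side and let $\ell\to\infty$. Both $f_h(q)$ and $S_h$ are continuous in $(h,q)$ where $q^Th>0$, and on compact sets the determinant is bounded by a fixed polynomial in the norm of $W$. Dominated convergence yields
\begin{equation}\label{eq:KR}
E\varphi(\hh,S)=\int_Uf_h(q)\,E\big[\varphi(h,S_h)\det(B+\Pi_hW^TW\Pi_h)\big]\,dh,
\end{equation}
where $q=q(h)$ and $B=H+qq^T/\rho^2$. The two sides define measures, so \eqref{eq:KR} extends to all Borel $\varphi\ge0$.

\emph{Part (b).} We have $\|\Pi_{Gh}Gb\|_2^2=b^TSb-(b^TSh)^2/(h^TSh)$, which equals $\|W\Pi_hb\|_2^2$ at $S=S_h$. Points $h$ with $\Pi_hb=0$ contribute nothing to the event. Otherwise put $e_1=\Pi_hb/\|\Pi_hb\|_2$ and $w=We_1$, so that the event becomes $\|w\|_2<x$.

In an orthonormal basis beginning with $e_1$, the vector $w$ enters $B+\Pi_hW^TW\Pi_h$ quadratically in the $(1,1)$ entry, linearly in the rest of the first row and column, and nowhere else. The conditional expectation of the determinant given $w$ is thus a nonnegative polynomial of degree at most two. It is rotation invariant, so it equals $c_0+c_1\|w\|_2^2$ with $c_0,c_1\ge0$. Under this weight, $\|w\|_2^2$ is a mixture of $\chi^2_{m-1}$ and $\chi^2_{m+1}$. The integrand in \eqref{eq:KR} is therefore at most $\Pr(\chi_{m-1}<x)$ times its value for $\varphi=1$. Integrating proves (b).

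\emph{Part (c).} Use an orthonormal basis containing $h/\tau$, and write $\det(B+\gamma\Pi_h)=\sum_kd_k\gamma^k$. Each $d_k$ is a sum of principal minors of $B$, so $d_k\ge0$. Expand $\det(B+\Pi_hW^TW\Pi_h)$ in complementary minors. A nonprincipal minor of $W^TW$ has mean zero, as is seen by changing the sign of one column of $W$. A principal minor of order $k$ has mean $(m-1)!/(m-1-k)!$ if $k<m$, and vanishes otherwise. Since $1/j!\le e^\gamma\gamma^{-j}$,
\begin{equation}\label{eq:det}
E\det(B+\Pi_hW^TW\Pi_h)=\sum_{k<m}\frac{d_k\,(m-1)!}{(m-1-k)!}
\le\Gamma(m)\,e^\gamma\gamma^{1-m}\det(B+\gamma\Pi_h).
\end{equation}

Next put $B_0=H+\gamma\Pi_h$, which is positive definite and satisfies $B_0h=Hh$. From $2\rho\nabla\rho=q-Hh$, the derivative of $z(h)$ is
\[
Dz=-\frac1\rho\left\{B_0+\frac{q(q-B_0h)^T}{2\rho^2}\right\}.
\]
The matrix determinant lemma and $h^Tq=\rho^2$ give
\[
|\det Dz|=\frac{\det B_0}{2\rho^p}\left(1+\frac{q^TB_0^{-1}q}{\rho^2}\right)=\frac{\det(B+\gamma\Pi_h)}{2\rho^p}.
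\]
Moreover $\|z(h)\|_2^2=\|q\|_2^2/\rho^2-2\gamma+m$. Substitute these identities and \eqref{eq:det} into \eqref{eq:KR}. The density of $\hh$ is then at most $C_m\phi_p(z(h))|\det Dz|$, where $\phi_p$ is the $N(0,I_p)$ density and
\[
C_m=\frac{2\sqrt{2\pi}\,\Gamma(m)\,e^{m/2}}{2^{m/2}\,\Gamma(m/2)\,m^{(m-1)/2}} .
\]
The remainder in Stirling's formula is decreasing, so $\Gamma(m)/\Gamma(m/2)\le2^{(m-1)/2}m^{m/2}e^{-m/2}$. Hence $C_m\le2\sqrt{\pi m}\le4\sqrt m$. Since $z(\cdot)$ is injective, a change of variables proves (c).
\end{proof}

\begin{lemma}\label{lem:sign}
Fix $b\in\mathbb R^p$ and $s>0$, and let $v=b-\hh$. Then
\[
\Pr(\hz^T\hh>s\|\hh\|_2)\le4\sqrt m\,\bar\Phi(s),
\qquad
\Pr(\hz^Tv<-2s\|v\|_2)\le12\sqrt m\,\bar\Phi(s).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $z\sim N(0,I_p)$ and let $h_z$ minimize $F_z$. Write $z=z_\parallel+z_\perp$, where $z_\parallel$ is the projection of $z$ onto the span of $b$. Then $z^Th=z_\parallel^Th+z_\perp^T(h-b)$. Let $h_0$ minimize
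\[
F^0(h)=\tfrac12\big(\sqrt m\|h\|_2+z_\parallel^Th+s\|h-b\|_2\big)_+^2+\psi(h).
\]
The point $h_0$ is independent of $z_\perp$. With probability at least $1-\bar\Phi(s)$ we therefore have $z_\perp^T(h_0-b)\le s\|h_0-b\|_2$, and then
\[
F_z(h_z)\le F_z(h_0)\le F^0(h_0)\le F^0(h_z).
\]
If in addition $\sqrt m\|h_z\|_2+z^Th_z>0$, comparing the two ends gives $z_\perp^T(h_z-b)\le s\|h_z-b\|_2$.

For $b=0$ this says $z^Th_z\le s\|h_z\|_2$. For general $b$, we have $\|z_\parallel\|_2\le s$ outside a further event of probability at most $2\bar\Phi(s)$, and then $z^T(b-h_z)\ge-2s\|b-h_z\|_2$.

By Lemma~\ref{lem:KR}(a), $h_{\hz}=\hh$ and the positivity condition holds at $z=\hz$. Each event in the statement thus forces $\hz$ into a set of Gaussian measure at most $\bar\Phi(s)$ or $3\bar\Phi(s)$, respectively. Lemma~\ref{lem:KR}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
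First suppose $P_\lambda$ is any $C^2$ strongly convex function. Condition on $\epsilon$. Rotating the $n$ observations changes neither the law of $X$ nor the quantities in the lemma, so we may take $\epsilon=(\|\epsilon\|_2,0,\dots,0)^T$. Let $g^T$ be the first row of $X\Sigma^{-1/2}$, and let $G$ consist of the other $m=n-1$ rows. Put
\[
b=\Sigma^{1/2}\beta^*,\qquad v=\Sigma^{1/2}\hb,\qquad \hh=b-v,
\]
so that $M=\hh^Tv$ and $\|v\|_2=\|\hb\|_\Sigma$. Then $\hh$ minimizes $\frac12\|Gh\|_2^2+\psi(h)$, where
\[
\psi(h)=\tfrac12(\|\epsilon\|_2+g^Th)^2+nP_\lambda(\beta^*-\Sigma^{-1/2}h).
\]
Outside a null set, $\nabla\psi(0)=0$ can occur only if $\epsilon=0$. In that case $\hh=0$, $r=0$ and $M=0$, and both claims are trivial. Otherwise Lemmas~\ref{lem:KR} and \ref{lem:sign} apply conditionally on $g$. Note that $4\sqrt m\,e^{-s^2/2}\le\delta$ and $4\sqrt m\,\bar\Phi(s)\le\delta/2$.

\emph{Part (i).} Write $r=(r_1,G\hh)$, $\hy=(g^Tv,Gv)$, $\rho=\|G\hh\|_2$ and $\gamma=\sqrt m\rho/\|\hh\|_2$. The definition of $\hz$ gives
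\begin{equation}\label{eq:split}
r^T\hy=r_1\,g^Tv+\rho\,\hz^Tv+\gamma M .
\end{equation}
By Lemma~\ref{lem:KR}(c), the law of $(g,\hz)$ is at most $4\sqrt m$ times that of two independent $N(0,I_p)$ vectors. Since $r_1^2+\rho^2=\|r\|_2^2$, condition \eqref{eq:t} and the Cauchy--Schwarz inequality give
\[
r_1\,g^Tv+\rho\,\hz^Tv\le t\|\hb\|\,\|r\|_2
\]
with probability at least $1-\delta$. By Lemmas~\ref{lem:KR}(a) and \ref{lem:sign}, $\rho\le(\sqrt m+s)\|\hh\|_2$ with probability at least $1-\delta/2$, and then $0<\gamma\le n(1+\zeta)$. Substituting both bounds into \eqref{eq:split} proves (i).

\emph{Part (ii).} Let $x=\sqrt n-1-s$. The assumption $\zeta<1$ implies $n\ge4$ and $0<x\le\sqrt m$. Since $E\chi_{n-2}\ge\sqrt{n-3}\ge\sqrt n-1$, we have $\Pr(\chi_{m-1}<x)\le e^{-s^2/2}\le\delta/2$. Also $\Pi_{\hh}b=\Pi_{\hh}v$ and $\Pi_{G\hh}Gb=\Pi_{G\hh}Gv$. By Lemmas~\ref{lem:KR}(b) and \ref{lem:sign}, with probability at least $1-2\delta$,
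\[
\|\Pi_{G\hh}Gv\|_2\ge x\|\Pi_{\hh}v\|_2
\qquad\text{and}\qquad
\hz^Tv\ge-2s\|v\|_2 .
\]
The component of $Gv$ along $G\hh$ is $u=\hz^Tv+\sqrt m\,M/\|\hh\|_2$. If $M>0$, then coordinatewise in $\mathbb R^2$,
\[
\big(u+2s\|v\|_2,\ \|\Pi_{G\hh}Gv\|_2\big)\ \ge\ x\,\big(M/\|\hh\|_2,\ \|\Pi_{\hh}v\|_2\big)\ \ge\ (0,0).
\]
The left vector has length at most $\|Gv\|_2+2s\|v\|_2$, and the middle one has length $x\|v\|_2$. Hence
\[
\|\hy\|_2\ge\|Gv\|_2\ge(x-2s)\|v\|_2=(1-\zeta)\sqrt n\,\|\hb\|_\Sigma .
\]

\emph{General penalties.} For fixed data, the failure of (i), and likewise of (ii), is an open condition on $\hb$. By Fatou's lemma, the probability bounds pass to almost sure limits of estimators. For fixed $\nu>0$, mollify $P_\lambda$ and add $\nu\|\beta\|_2^2$. The resulting penalties are smooth, uniformly strongly convex, and converge locally uniformly to $P_\lambda+\nu\|\cdot\|_2^2$, so their estimators converge. Finally, as $\nu\downarrow0$, the estimator for $P_\lambda+\nu\|\cdot\|_2^2$ converges to the least-norm minimizer $\hb$.
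\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both parts of Lemma~\ref{lem:main} hold with probability at least $1-4\delta$. If $\eta<1$, part (i) gives
\begin{equation}\label{eq:Mbound}
\frac{nM}{r^T\hy}\ge\frac{1-\eta}{1+\zeta}>0 .
\end{equation}
Part (ii) then gives $n\|\hb\|_\Sigma^2/\|\hy\|_2^2\le(1-\zeta)^{-2}$. Substituting into \eqref{eq:gain} proves \eqref{eq:main}. The quotient of these two ratios is $(\alpha_{\rm opt}-1)/(\ha-1)$, which proves \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Let $N=(\sqrt n+\sqrt2\,t)^2$. Fix an index $j$ and a sign $\omega\in\{-1,1\}$, and let $x=\omega X_j$, where $X_j$ is column $j$ of $X$. With $\Sigma_j$ the $j$th column of $\Sigma$, we can write $X=\omega x\Sigma_j^T+X^0$, where $X^0$ is independent of $x\sim N(0,I_n)$. Put $u=\omega\Sigma_j^T(\beta^*-\hb)$ and consider the event
\[
\mathcal B=\{x^Tr>t\|r\|_2+Nu_+\}.
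\]
Condition on $(X^0,\epsilon)$ and let $\kappa$ be the conditional probability of $\mathcal B$.

Draw two independent copies $x_1,x_2$ of $x$, and let $X^{(i)},\hb^{(i)},r_i,u_i,\mathcal B_i$ be the corresponding quantities. The KKT conditions and monotonicity of the subdifferential give
\[
r_1^TX^{(1)}(\hb^{(1)}-\hb^{(2)})+r_2^TX^{(2)}(\hb^{(2)}-\hb^{(1)})\ge0 .
\]
Here $X^{(1)}(\hb^{(1)}-\hb^{(2)})=r_2-r_1+u_2(x_1-x_2)$, and symmetrically for the second term. Setting $a_1=r_1^T(x_1-x_2)$ and $a_2=r_2^T(x_2-x_1)$, we obtain
\begin{equation}\label{eq:pair}
\|r_1-r_2\|_2^2\le u_2a_1+u_1a_2 .
\end{equation}

Suppose that $\mathcal B_1$ and $\mathcal B_2$ both occur, and that
\begin{equation}\label{eq:three}
x_2^Tr_1\le t\|r_1\|_2,\qquad x_1^Tr_2\le t\|r_2\|_2,\qquad \|x_1-x_2\|_2^2\le2N .
\end{equation}
Then $a_i>N(u_i)_+\ge0$ for $i=1,2$. Since $a_1+a_2=(r_1-r_2)^T(x_1-x_2)$,
\[
u_2a_1+u_1a_2<\frac{2a_1a_2}{N}\le\frac{(a_1+a_2)^2}{2N}\le\|r_1-r_2\|_2^2 ,
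\]
which contradicts \eqref{eq:pair}. So on $\mathcal B_1\cap\mathcal B_2$ one of the inequalities in \eqref{eq:three} fails. Now $x_2$ is independent of $(\mathcal B_1,r_1)$, $x_1$ is independent of $(\mathcal B_2,r_2)$, and $\|x_1-x_2\|_2^2/2\sim\chi_n^2$. Therefore
\[
\kappa^2\le2\kappa\bar\Phi(t)+e^{-t^2}\le\kappa e^{-t^2/2}+e^{-t^2},
\]
which gives $\kappa\le2e^{-t^2/2}=\delta/p$.

With probability at least $1-2\delta$, none of the $2p$ events $\mathcal B$ occurs. If $\hb_j\ne0$ and $\omega=\mathrm{sign}(\hb_j)$, then $x^Tr=n\lambda$, so $\eta<1$ forces $u\ge n\lambda(1-\eta)/N$. Multiplying by $|\hb_j|$ and summing over $j$ gives $M\ge(1-\eta)\,r^T\hy/N$. This is \eqref{eq:Mbound} with $N/n$ in place of $1+\zeta$. The rest follows from Lemma~\ref{lem:main}(ii), as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Define $b_p$ by $\bar\Phi(b_p)=1/p$. Then $b_p\sim\sqrt{2\log p}$, and $p\,\bar\Phi(b_p+x/b_p)\to e^{-x}$ for fixed $x$. Put
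\[
a=\left(\frac1{\eta_0}-1\right)\frac{b_p}{\sqrt n},\qquad
\lambda=a+\sqrt{1-a^2}\,\frac{b_p}{\sqrt n},\qquad
u_n=\frac1{b_p\sqrt n}.
\]
Then $a\to0$, $a/\lambda\to1-\eta_0$ and $u_n=o(a)$. Let $y,w_1,\dots,w_p$ be independent $N(0,I_n)$ vectors, and set $X_j=ay+\sqrt{1-a^2}\,w_j$. This is a linear model with independent Gaussian errors, in which $\Sigma=a^2\mathbf 1\mathbf 1^T+(1-a^2)I_p$ and $\Sigma\beta^*=a\mathbf 1$.

The variables $Z_j=w_j^Ty/\|y\|_2$ are independent $N(0,1)$. Let $c_j=X_j^Ty/n$. We have $\|y\|_2/\sqrt n=1+O_P(n^{-1/2})$, $\max_j|Z_j|=(1+o_P(1))b_p$ and $b_p^2=o(\sqrt n)$. Hence, uniformly in $j$,
\[
\frac{c_j-\lambda}{u_n}=\sqrt{1-a^2}\;b_p(Z_j-b_p)+o_P(1),
\qquad
c_j+\lambda\ge(2-o_P(1))\,a .
\]
In addition, every entry of $X^TX/n-I_p$ is $o_P(1)$, uniformly.

For $\xi\in(0,1)$, consider the event that exactly one index $j$ has $b_p(Z_j-b_p)>-\xi$, and that this value lies in $(\xi,1/\xi)$. Its probability tends to $(e^{-\xi}-e^{-1/\xi})\exp(-e^\xi)$, which exceeds $1/3$ for a small fixed $\xi$. Intersect it with an event of probability tending to one on which all the $o_P(1)$ terms are $o(1)$.

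On this event, take $\hb_j=n(c_j-\lambda)/\|X_j\|_2^2$, which is positive and of order $u_n$, and set the other coefficients to zero. For $k\ne j$, $X_k^Tr/n=c_k+o(u_n)$ lies strictly between $-\lambda$ and $\lambda$. The KKT conditions thus hold strictly, and $\hb$ is the unique Lasso solution. It satisfies
\[
r^T\hy=n\lambda\hb_j>0,\qquad M=a\hb_j-\hb_j^2,\qquad
\frac{n\|\hb\|_\Sigma^2}{\|\hy\|_2^2}\to1,\qquad \hat\sigma\to1 .
\]
Therefore $nM/r^T\hy\to1-\eta_0$ and, by \eqref{eq:lasso}, $\eta\to\eta_0$. The claim follows from \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Apply Theorem~\ref{thm:main} with $\delta=n^{-5}$ and $t=\sqrt{2\log(pn^6)}$. This $t$ satisfies \eqref{eq:t} for $n\ge16$, and $\zeta\to0$. Since $\|\Sigma\beta^*\|_\infty\le\sigma_y$, the hypothesis gives $\sigma_y/\sqrt n\le\lambda\le\sigma_y$ and $t\le\sqrt n/4$.

We first bound $E\Delta$. With probability at least $1-n^{-6}$, $\max_j\|X_j\|_2\le\sqrt n+t\le\frac54\sqrt n$. For some $j$, the variable $X_j^Ty/n$ has mean at least $2\lambda$ in absolute value and variance at most $2\sigma_y^2/n$. Chebyshev's inequality then gives $\Pr(\hb=0)\le2\sigma_y^2/(n\lambda^2)\le1/\log n$. When $\hb\ne0$, \eqref{eq:lasso} gives $\Delta\ge n\lambda^2/\max_j\|X_j\|_2^2$. Hence $E\Delta\ge\lambda^2/2$ for large $n$.

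Let $\mathcal G$ be the event that the conclusion of Theorem~\ref{thm:main} holds and $\|y\|_2\le(1+\zeta)\sigma_y\sqrt n$. Then $\Pr(\mathcal G^c)\le5n^{-5}$. Because $\|r\|_2\le\|y\|_2$, on $\mathcal G$ either $\hb=0$ or $\eta\le(1+\zeta)/c$. In both cases
\[
D:=\PE(\hb)-\PE(\ha\hb)\ge a_n\Delta,
\qquad
a_n=\frac2{1+\zeta}-\frac2c-\frac1{(1-\zeta)^2}\to1-\frac2c .
\]

It remains to control $\mathcal G^c$. We always have $\Delta\le\|y\|_2^2/n$ and
\[
\|\ha\hb\|_\Sigma\le\ha\|\hb\|_1=\frac{r^T(\ha\hy)}{n\lambda}\le\frac{\|y\|_2^2}{n\lambda}.
\]
Since $a_n\le1$ and $\PE(\beta)\le2\sigma_y^2+2\|\beta\|_\Sigma^2$, it follows that
\[
a_n\Delta-D\le\frac{\|y\|_2^2}{n}+2\sigma_y^2+\frac{2\|y\|_2^4}{n^2\lambda^2}.
\]
The right side has $L^2$ norm $O(\sigma_y^4/\lambda^2)=O(n^2\lambda^2)$. By the Cauchy--Schwarz inequality, its expectation over $\mathcal G^c$ is $O(n^{-1/2}\lambda^2)$. Therefore $ED\ge\{a_n-O(n^{-1/2})\}E\Delta$, with a universal constant in the remainder.
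\end{proof}

\end{document}
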